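# The Price of Aggregation in Estimating Discrete Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition.** Many firms do not store individual transactions. For each window of $a$ customers, they keep only the bookings of each product and the percentage of the window during which it was closed. We ask how much information about a discrete choice model (DCM) this practice destroys. **Methodology/results.** Suppose each product is closed to each customer independently with probability $\eta\le 1/2$. With many products, the distribution of individual transactions can be recovered in Kolmogorov distance at the parametric rate, up to logarithms, if and only if $a\le 1+1/\eta$. Beyond this threshold, we determine the minimax exponent exactly when $a$ is even or $\eta\le 2/5$, and within $1/(2a)$ otherwise. For uniform assortments and even $a\ge 4$, it equals $1/\log_2(a+1)$. Every random utility model remains predictable at a polynomial rate. If the population consists of $K=2^k$ rankings, the number of transactions needed for a fixed accuracy is of order exactly $a^{k}$. By contrast, a random forest trained on averaged assortments needs exponentially many windows in $a$, even for one ranking. **Managerial implications.** Aggregation preserves the rate of convergence as long as a product is closed to about one customer per window. For longer windows, the loss is governed by the heterogeneity of the customers.

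## 1. Introduction

Methods for estimating DCMs usually assume that the firm knows which assortment each customer saw. Reporting systems often discard this information. An airline may record that a fare class was closed for 20% of a day and sold two seats, without recording which other classes were open when those seats were sold.

Chen, Gallego and Tang (2019), henceforth CGT, list the ability to use such records among the practical advantages of random forests. They assign to every customer the average assortment of her window and train the forest as usual. In their experiment, which pools $a$ transactions at a time, the forest beats two benchmarks on pooled data, but its error grows with $a$. Their theory concerns unaggregated data. It does not say whether the growing error is caused by the method or by the records.

In this paper, we ask what the *best possible* estimator loses when only closure percentages and booking totals are kept. The answer has three parts.

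First, there is a sharp threshold in the length of the window. Up to $1+1/\eta$ transactions can be pooled without changing the rate at which their distribution is recovered, apart from logarithms. Longer windows make the rate polynomially slower (Section 3.2).

Second, when customers maximize utility, choices from new assortments can be predicted at a polynomial rate for every $a$. The number of products enters only through its logarithm (Section 3.3).

Third, when there are $K$ types of customers, aggregation multiplies the required number of transactions by a factor of about $a^{\log_2K}$. The exponent is exact when $K$ is a power of two (Section 3.4).

The averaged forest is exponentially far from these limits (Section 3.1). Thus, both the records and the method lose information, but on very different scales.

### 1.1. Literature Review

Demand estimation with incomplete information on availability is studied by Anupindi et al. (1998), Musalem et al. (2010), Conlon and Mortimer (2013) and Wang et al. (2026). Bruno and Vilcassim (2008) use data closest to ours and simulate assortments consistent with aggregate availability. These papers fit a specified choice model. We study nonparametric classes and prove lower bounds for all estimators.

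Our data format is an instance of ecological inference (Goodman 1953), where recent work focuses on identification and semiparametric estimation (McCartan and Kuriwaki 2025). Linton and Whang (2002) and Meister (2007) estimate smooth functions of a fixed number of variables from sums of observations. In learning from label proportions, the labels are pooled but the individual features remain visible. Busa-Fekete et al. (2023) obtain unbiased estimates there by subtracting the expected contribution of the other members of a bag. We apply this idea to every feature at once.

The closest mathematical analogue is lossy population recovery. Polyanskiy et al. (2017) show that its rate stops being parametric exactly when the variance of the unbiased estimator starts to grow exponentially. Our threshold has the same origin. However, the noise in our problem consists of other customers who follow the same unknown model. The law of a window is therefore nonlinear in the model, and their linear-programming lower bound does not apply directly.

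Our result for $K$ rankings uses the bound of Frankl and Pach (1983) on null designs and the flow representation of random utility (Falmagne 1978, Fiorini 2004). A logarithm of the number of rankings also appears in Mao and Wu (2022), who observe groups of pairwise comparisons. To our knowledge, no minimax rate was previously known for closure-percentage data.

## 2. Data and Estimation

There are $N$ products, and $[N]_+=[N]\cup\{0\}$ includes the no-purchase option. An assortment is a vector $x\in\{0,1\}^N$, with the convention $x(0)=1$. A DCM gives the probability $p(i,x)$ of choosing $i$ from $x$, and $p(i,x)=0$ if $x(i)=0$. We write $y(j)=1-x(j)$ and $y_A=\prod_{j\in A}y(j)$. Thus, $y_A$ indicates that all products in $A$ are closed.

**Assumption 1.** *Transactions are independent. In each of them, the products are closed independently with a known probability $\eta\in(0,1/2]$, and the customer chooses according to $p$.*

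The case $\eta=1/2$ is the uniform sampling under which CGT prove their error bounds. The $T=an$ transactions are divided into $n\ge2$ windows of size $a$. For each window, the firm records only

- $U_j$, the number of customers who found product $j$ closed, for $j\in[N]$;
- $B_i$, the number of customers who chose $i$, for $i\in[N]_+$.

We consider two goals. The first is to undo the aggregation. The probabilities
$$F_p(i,A)=\mathsf E[p(i,x)\,y_A]=\mathsf P(i\text{ is chosen and all of }A\text{ is closed})$$
form the distribution function of a single transaction. The **recovery error** is the Kolmogorov distance
$$D(\hat F,F_p)=\max_{i,A}|\hat F(i,A)-F_p(i,A)|.$$
The second goal is to predict choices from a new assortment. The **prediction error** is
$$L(\hat p,p)=\mathsf E_x\sum_{i\in[N]_+}\big(\hat p(i,x)-p(i,x)\big)^2.$$
For $\eta=1/2$, this is $N/2+1$ times the square of the RMSE in the simulations of CGT.

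A **random utility model** (RUM) is a distribution over rankings of $[N]_+$, in which each customer takes her best available option. For $A\subseteq[N]$, let $w(i,A)$ be the probability that the options ranked above $i$ are exactly $A$. Then
$$p(i,x)=x(i)\sum_Aw(i,A)\,y_A,\qquad \sum_Aw(i,A)\le1,\qquad \sum_i\sum_{|A|=m}w(i,A)\le1. \tag{1}$$
Counting the rankings that begin with the set $A$ in two ways gives
$$\sum_{i\in[N]_+\setminus A}w(i,A)=\sum_{j\in A}w(j,A\setminus\{j\})\quad(A\ne\emptyset),\qquad \sum_iw(i,\emptyset)=1. \tag{2}$$

We use the following constants throughout:
$$r=\frac{1-\eta}{\eta},\qquad \lambda=1+\frac1\eta,\qquad \Lambda=\frac{(1+\eta)^2}{\eta(1-\eta)},\qquad v=\eta^2(1+ar).$$
Note that $v\le1$ if and only if $a\le\lambda$, and that $3\le\lambda<\Lambda\le 1/\eta+7$.

For $S\subseteq[N]$, define
$$\phi_S=\prod_{j\in S}\frac{y(j)-\eta}{\sqrt{\eta(1-\eta)}},\qquad Z_S=\prod_{j\in S}\frac{U_j-a\eta}{\sqrt{a\eta(1-\eta)}}.$$
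The $\phi_S$ form an orthonormal basis for functions of one assortment. The $Z_S$ are orthonormal and can be computed from the record of a window.

**Lemma 1.** *For $h=\sum_Sh_S\phi_S$, let $h^\uparrow=\sum_Sa^{|S|/2}h_SZ_S$. Then $(B_i/a)\,h^\uparrow$ has mean $\mathsf E[p(i,x)h]$ and second moment at most $\sum_Sa^{|S|}h_S^2$.*

In particular,
$$\frac{B_i}{a}\prod_{j\in A}\big(U_j-(a-1)\eta\big) \tag{3}$$
is unbiased for $F_p(i,A)$, with second moment at most $v^{|A|}$. When $v>1$, we reduce the variance by truncation.

**Algorithm 1 (De-aggregation).** The parameters are a set size $\ell$ and a degree $k$.

1. For $|A|\le\ell$, let $h_A$ be the part of $y_A$ spanned by the $\phi_S$ with $|S|\le k$.
2. Let $\hat F(i,A)$ be the median-of-means estimate of the mean of $(B_i/a)h_A^\uparrow$, clipped to $[0,1]$. For $|A|>\ell$, set $\hat F(i,A)=0$.
3. If a prediction is required, return a RUM $\hat p$ that minimizes $\max_{i,|A|\le\ell}|F_{\hat p}(i,A)-\hat F(i,A)|$.

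Step 3 is a linear program in nonnegative weights satisfying (2). A ranking is a binary choice tree, so the output is a binary choice forest in the sense of CGT.

## 3. What Does Aggregation Cost?

Assumption 1 holds throughout this section. All proofs are in the Appendix.

### 3.1. Averaged Assortments Require Exponentially Many Windows

We begin with the procedure of CGT, which gives each transaction the predictor $(1-U_j/a)_{j\in[N]}$.

**Proposition 1.** *Suppose every customer buys product 1 if it is offered and buys nothing otherwise. Train the forest of CGT on averaged assortments, with sub-sample size $T$ and any splitting criterion, leaf size and number of trees. If $n\le e^{\eta a/16}/6$, then $\mathsf E\,L(\hat p,p)\ge\eta^2/512$.*

Averaged assortments concentrate near one interior point of the cube, whereas predictions are needed at its corners. The forest averages the labels it has seen and cannot extrapolate. The estimator (3) extrapolates by giving some windows negative weight.

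### 3.2. A Sharp Threshold for Any DCM

Let $R_D=\inf_{\hat F}\sup_p\mathsf E\,D(\hat F,F_p)$, where $p$ ranges over all DCMs. Define
$$\alpha=\min\left\{\frac12,\ \frac{\log(1/\eta)}{\log(1+ar)}\right\}.$$
Then $\alpha=1/2$ if and only if $a\le1+1/\eta$. In Theorems 1 and 2, $C$ depends only on $\eta$, while $c$ and $C_0$ are positive and depend only on $a$ and $\eta$.

**Theorem 1.** *For all $N$, Algorithm 1 attains*
$$R_D\le C\left(\frac{\log n\,\log 2N}{n}\right)^{\alpha}.$$
*Conversely, suppose $N\ge C_0\log n$. If $a\le\lambda$, or $a$ is even, or $\eta\le2/5$, then*
$$R_D\ge c\,n^{-\alpha}.$$
*In the remaining case, $R_D\ge c\,n^{-\alpha-(1/2-\alpha)/a}$.*

In every case with $a>\lambda$, the lower bound is polynomially larger than $n^{-1/2}$. The threshold is therefore exact for every $\eta$. With uniform assortments, three transactions can be pooled at no cost in the exponent, but four cannot. If products are closed 5% of the time, the limit is 21.

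### 3.3. Prediction under Random Utility

For a general DCM, a small recovery error need not give good predictions. For RUMs it does. Let $R_L=\inf_{\hat p}\sup_p\mathsf E\,L(\hat p,p)$, where $p$ ranges over all RUMs, and define
$$\beta(t)=\min\left\{\frac12,\ \frac{\log t}{\log(at)}\right\}.$$

**Theorem 2.**

*(i) For all $N$, Algorithm 1 attains*
$$R_L\le C\log n\left(\frac{\log n\,\log 2N}{n}\right)^{\beta(\lambda)}.$$

*(ii) If $N\ge C_0\sqrt n$, then $R_L\ge c\,n^{-\beta(\Lambda)}$.*

*(iii) If $a>\lambda$ and $N\ge C_0\log n$, then the minimax recovery error over RUMs is at least $c\,n^{-1/2+c}$.*

The exponent for unaggregated data is thus $1/2$. It is unchanged for $a\le1/\eta+1$ and strictly smaller for $a>1/\eta+7$. Part (iii) shows that rationality does not move the threshold of Theorem 1.

We do not determine the prediction exponent exactly when $a>\lambda$. Our bounds are close when closures are rare: for $\eta=0.05$ and $a=100$, they are $0.398$ and $0.406$. Table 1 evaluates the formulas at the aggregation levels used by CGT.

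**Table 1.** Minimax exponents for uniform assortments.

| $a$ | 1 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Recovery, all DCMs | 0.50 | 0.39–0.41 | 0.29 | 0.23 | 0.18 |
| Prediction, RUMs | 0.50 | 0.41–0.50 | 0.32–0.49 | 0.27–0.42 | 0.22–0.36 |

### 3.4. Rank-based DCMs with Few Customer Types

We now fix the number of rankings and let the window grow. An example shows how a few types can hide behind aggregation.

**Example 1.** Let $N=3$ and $\eta=1/2$. We describe a type by the list of products she prefers to not purchasing.

| Weight | $1/9$ | $2/9$ | $2/9$ | $4/9$ |
|---|---|---|---|---|
| Population I | $(3)$ | $(1)$ | $(2)$ | $(1,2,3)$ |
| Population II | $(\,)$ | $(1,3)$ | $(2,3)$ | $(1,2)$ |

Whenever product 3 is offered, its choice probabilities differ by $(1-2y(1))(1-2y(2))/9=\pm1/9$. This is a pure interaction of two closures. It takes on the order of $a^2$ transactions to tell the populations apart.

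The next theorem shows that no pair of four-type populations requires a higher power of $a$.

**Theorem 3.** *Let $K\ge2$, and consider RUMs supported on at most $K$ rankings. There are $C,c>0$, depending only on $K$ and $\eta$, such that the following hold.*

*(i) For each $\delta\in(0,1)$, there is an estimator that, for every such $p$, satisfies*
$$L(\hat p,p)\le C\sqrt{\frac{a^{\lceil\log_2K\rceil}\log(2N/\delta)}{T}}$$
*with probability at least $1-\delta$.*

*(ii) If $N>\log_2K$ and $T\le c\,a^{\lfloor\log_2K\rfloor}$, then every estimator has $L(\hat p,p)\ge c$ with probability at least $1/3$ for some such $p$.*

Each doubling of the number of types thus costs one more factor of $a$. Part (i) requires neither a lower bound on the weights nor any separation between the rankings. With $K=2$, it covers the model of Proposition 1 and reaches any fixed accuracy from $O(\log 2N)$ windows, however long they are.

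## 4. Concluding Remarks

Closure percentages retain enough information to estimate nonparametric choice models at polynomial rates, and we have quantified how those rates deteriorate with the length of the window. Three questions remain open.

- What is the exact prediction exponent for RUMs, and what is the exact recovery exponent for odd $a>\lambda$ and $\eta>2/5$?
- What happens when closures persist within a window or respond to sales? Assumption 1 excludes both.
- Can the same rates be attained in polynomial time? The linear program in Algorithm 1 has size $N^{O(\log n)}$, and the estimator in Theorem 3 searches over rankings.

## Appendix. Proofs

We use two standard facts.

**Median of means** (see Lugosi and Mendelson 2019). Suppose $\delta\le1/e$, and we have $n\ge9\log(1/\delta)$ independent copies of a variable with variance $\sigma^2$. Form $\lceil8\log(1/\delta)\rceil$ equal blocks, discarding the remainder. With probability at least $1-\delta$, the median of the block means is within $9\sigma\sqrt{\log(1/\delta)/n}$ of the mean.

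**Two-point bound** (see Tsybakov 2009, Chapter 2). Suppose the laws of one window under two models each have $\chi^2$-divergence at most $1/(10n)$ from a common law, which may be one of the two. The laws of $n$ windows are then within $\sqrt{e^{0.1}-1}<1/3$ in total variation. Hence, in any metric, every estimator errs by at least half the distance between the models with probability at least $1/3$ under one of them. We use the metrics $D$ and $\sqrt L$.

For Algorithm 1, set
$$\ell_0=\lceil\log_2n\rceil,\qquad \delta_0=\frac1{n(N+1)^{\ell_0+1}},\qquad n'=\frac n{\log(1/\delta_0)}.$$
We always take $\ell\le\ell_0$ and use the median of means at level $\delta_0$. Note that $\log(1/\delta_0)=O(\log n\log2N)$. We may assume $n'\ge9$, because otherwise the upper bounds in Theorems 1 and 2 are trivial. By a union bound, outside an event of probability $1/n$, every estimate before clipping is within $9\sigma/\sqrt{n'}$ of the mean of its statistic. That event contributes $O(1/n)$ to each expected error, and we work on its complement.

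### Proof of Lemma 1

Given transaction $t$, the closures of the other customers are independent across products and have mean $\eta$. The conditional mean of $Z_S$ is therefore $a^{-|S|/2}\phi_S(x_t)$, and that of $h^\uparrow$ is $h(x_t)$. Multiplying by the indicator that customer $t$ chooses $i$ and averaging over $t$ gives the mean. The second moment bound follows from $0\le B_i/a\le1$ and the orthonormality of the $Z_S$. ∎

### Proof of Proposition 1

Fix a tree and a window. The window has $U_1$ no-purchases. By Chernoff bounds, the following hold except with probability $3e^{-\eta a/16}$:

- $U_1\ge\eta a/2$;
- the bootstrap sample has at least $U_1/2$ no-purchases from this window;
- the bootstrap sample has at most $2a$ observations from this window.

With probability at least $1/2$, these statements hold for all windows. Transactions from one window share a predictor, so no split separates them. Every leaf then has a no-purchase frequency of at least $\eta/8$, in both the original data and the bootstrap sample.

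A tree of CGT returns the label of a random observation in the leaf. Hence $\mathsf E\,\hat p(0,x)\ge\eta/16$. If $x(1)=1$, then both observed labels are available, so conditioning on available labels changes nothing, while $p(0,x)=0$. Jensen's inequality gives $\mathsf E L\ge(1-\eta)(\eta/16)^2\ge\eta^2/512$. ∎

### The information in one window

The next lemma controls the nonlinearity mentioned in Section 1.1. Let $\gamma:\{0,1\}\to[-1,1]$. For a Bernoulli variable $z$, put
$$\mu=\mathsf E\gamma(z),\qquad q=\mathsf E\gamma(z)^2,\qquad \psi(m)=\mu^2+\frac{q-\mu^2}{m}.$$

**Lemma 2.** *Let $a_1,\dots,a_k\ge b\ge1$ and $|\varepsilon|\le1$. Let $z_{tj}$, for $j\le k$ and $t\le a_j$, be independent copies of $z$. Given these, let $\xi_1,\dots,\xi_b\in\{\pm1\}$ be independent, where $\xi_t$ has mean $\varepsilon\prod_j\gamma(z_{tj})$. Let $P_\varepsilon$ be the joint law of the signs and the $k$ sums $\sum_tz_{tj}$. Then*
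$$(1-|\varepsilon|)^b\le\frac{dP_\varepsilon}{dP_0}=1+\sum_{s=1}^b\varepsilon^sG_s,\qquad \mathsf E_0G_s^2=\binom bs\prod_{j=1}^k\kappa(s,a_j),$$
*where the $G_s$ are centered and orthogonal under $P_0$ and do not depend on $\varepsilon$. The numbers $\kappa$ satisfy $\kappa(m,m)=q^m$ and $\kappa(s,m)\le\psi(m)$ for $1\le s<m$. If $\mu=0$, then $\kappa(s,m)=q^s/\binom ms$.*

*Proof.* The likelihood ratio is the conditional mean, under $P_0$, of $\prod_{t\le b}(1+\varepsilon\xi_t\prod_j\gamma(z_{tj}))$ given the signs and the sums. This gives the lower bound. Expanding the product gives
$$G_s=\sum_{V\subseteq[b],\,|V|=s}\ \prod_{t\in V}\xi_t\ \prod_{j=1}^k\mathsf E\Big[\prod_{t\in V}\gamma(z_{tj})\,\Big|\,\sum_tz_{tj}\Big].$$
Under $P_0$, the signs are fair and independent of the sums. Terms with different $V$ are therefore centered and orthogonal.

By exchangeability, the $j$th conditional mean is the average of $\prod_{t\in V'}\gamma(z_{tj})$ over all $s$-subsets $V'$ of $[a_j]$. With $m=a_j$, its second moment is
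$$\kappa(s,m)=\mathsf E\big[q^J\mu^{2(s-J)}\big],$$
where $J$ is the size of the intersection of two independent uniform $s$-subsets of $[m]$. Since $\mathsf P(J=s)=1/\binom ms$, the two exact formulas follow. For $s<m$, we have $\mathsf P(J=s)\le1/m$ and $\mu^2\le q\le1$. Hence
$$\kappa(s,m)\le q\,\mathsf P(J=s)+\mu^2\,\mathsf P(J<s)\le\psi(m).\qquad∎$$

In each application, we reveal side information whose law does not depend on $\varepsilon$. The record of the window is then a function of this information and of an observation as in Lemma 2. The $\chi^2$-divergence between records is at most the expected conditional divergence. We call the $b$ customers who carry a sign *informative*. If $b=0$, the conditional divergence is zero.

### Proof of Theorem 1

**Upper bound.** Take $\ell=k$, so that Algorithm 1 uses the unbiased statistic (3). Since $F_p(i,A)\le\eta^{|A|}$,
$$D(\hat F,F_p)\le\eta^{k+1}+9\max(1,v)^{k/2}/\sqrt{n'}.$$
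If $a\le\lambda$, then $v\le1$, and we take $k=\ell_0$. Otherwise, take $k=\lfloor\log n'/\log(1+ar)\rfloor$. Then $v^{k/2}\le\eta^k\sqrt{n'}$ and $\eta^{k+1}\le(n')^{-\alpha}$. Both cases give the stated bound.

**Lower bound.** Let $\theta=\eta-\eta/a$ and $\gamma(z)=(z-\theta)/(1-\theta)$, where $z$ has mean $\eta$. Since $\theta\le1/2$, we have $|\gamma|\le1$. Using $a\eta(1-\theta)=v$, we obtain
$$\psi:=\psi(a)=\frac{v}{a^2(1-\theta)^2}=\frac1{1+ar},\qquad q=\eta+\frac{(1-\eta)\theta^2}{(1-\theta)^2}\le\frac1r. \tag{4}$$
For $|\varepsilon|\le1/2$, consider the DCM in which only product $k+1$ is ever bought, with
$$p_\varepsilon(k+1,x)=\frac{x(k+1)}2\Big(1+\varepsilon\prod_{j\le k}\gamma(y(j))\Big).$$
Let $\varepsilon>0$. Evaluating at $(i,A)=(k+1,[k])$ shows that
$$D(F_{p_\varepsilon},F_{p_{-\varepsilon}})\ge(1-\eta)\,\varepsilon\,\eta^k. \tag{5}$$

Reveal each customer's closures outside $[k]$. The informative customers are those who find product $k+1$ open, and the sign records whether they buy it. Lemma 2 applies with all $a_j=a$. Only odd $s$ contribute to $P_\varepsilon-P_{-\varepsilon}$, and $dP_{-\varepsilon}/dP_0\ge2^{-a}$. Therefore,
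$$\chi^2(P_\varepsilon\,\|\,P_{-\varepsilon})\le2^{2a+2}\big(\varepsilon^2\psi^k+\mathbb I_{\{a\text{ odd}\}}\,\varepsilon^{2a}q^{ak}\big). \tag{6}$$

In each of the following cases, a small enough $c_1=c_1(a)$ makes (6) at most $1/(10n)$. Note that $\eta=\psi^\alpha$ when $a>\lambda$.

*Case 1: $a\le\lambda$.* Take $k=0$ and $\varepsilon=c_1/\sqrt n$. Then (5) is of order $n^{-1/2}$.

*Case 2: $a>\lambda$, and $a$ is even or $\eta\le2/5$.* If $a$ is odd, then $a\ge5$ and $q\le2/3$. Since also $q\le a\psi$, we get $q^a\le a(2/3)^{a-1}\psi\le\psi$. For either parity, (6) is thus $O(\psi^k)$. Take $\varepsilon=1/2$ and the least $k$ with $\psi^k\le c_1/n$. Then (5) is of order $n^{-\alpha}$.

*Case 3: otherwise.* Take $\varepsilon=c_1n^{-1/(2a)}$ and the least $k$ with $\psi^k\le\varepsilon^{2a-2}$. Then (6) is $O(\varepsilon^{2a})$. Moreover, (5) is of order $\varepsilon^{1+(2a-2)\alpha}$, that is, of order $n^{-\alpha-(1/2-\alpha)/a}$.

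In all cases $k+1\le C_0\log n$, and the two-point bound completes the proof. ∎

### Proof of Theorem 2

**Part (i).** Let $\|\cdot\|$ be the $L^2$ norm over assortments. A superscript such as $>k$ denotes projection onto the corresponding degrees $|S|$. We have
$$y_A=\eta^{|A|}\sum_{S\subseteq A}r^{|S|/2}\phi_S,\qquad \sum_{m}\lambda^m\|y_A^{=m}\|^2=\big(\eta^2(1+\lambda r)\big)^{|A|}=1. \tag{7}$$
Thus $\|y_A^{\ge k}\|\le\lambda^{-k/2}$ for every $A$. Multiplication by $x(i)$ raises the degree by at most one and does not increase the norm. By (1), it follows that $\|p(i,\cdot)^{>k}\|\le\lambda^{-k/2}$.

Run Algorithm 1 with $\ell=\ell_0$. By Cauchy–Schwarz, each statistic has bias at most
$$\|p(i,\cdot)^{>k}\|\,\|y_A^{>k}\|\le\lambda^{-k}.$$
By Lemma 1 and (7), its variance is at most $\max(1,a/\lambda)^k$. Hence
$$D(\hat F,F_p)\le\frac1n+\lambda^{-k}+\frac{9\max(1,a/\lambda)^{k/2}}{\sqrt{n'}}.$$
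Take $k=\ell_0$ if $a\le\lambda$, and $k=\lfloor\log n'/\log(a\lambda)\rfloor$ otherwise. The right side is then at most $C(n')^{-\beta(\lambda)}$.

Let $\hat w$ be the weights of $\hat p$. Since $p$ is feasible in Step 3, we have $|F_{\hat p}-F_p|\le2D(\hat F,F_p)$ whenever $|A|\le\ell_0$. For larger sets, the difference is at most $2^{-|A|}$. Expand one factor of the square in $L$ by (1), and use $x(i)p(i,x)=p(i,x)$. This gives
$$L(\hat p,p)=\sum_{i,A}(\hat w-w)(i,A)\,(F_{\hat p}-F_p)(i,A)\le4(\ell_0+1)D(\hat F,F_p)+\frac2n,$$
where we used the last inequality in (1) for each size of $A$. This proves (i).

**A family of hard RUMs.** Let $a\ge4$ and $\theta\in\{\eta,\eta-\eta/a\}$. Define $\gamma(z)=(z-\theta)/(1+\theta)$, where $z$ has mean $\eta$, and
$$f=\prod_{j\le k}\gamma(y(j))=\sum_{A\subseteq[k]}f_A\,y_A,\qquad\text{so that}\quad\sum_A|f_A|=1. \tag{8}$$
A customer with a list inspects it in order and buys the first open product, if there is one. For $\varepsilon\in\{0,1\}$, let $p_\varepsilon$ be the RUM with two equally likely kinds of customers.

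- A *plain* customer has the list $(k+1)$ or the empty list, with equal probability.
- A *selective* customer draws $A$ with probability $|f_A|$ and lists it in increasing order. She appends product $k+1$ with probability $(1+\varepsilon\operatorname{sign}f_A)/2$.

Passing from $p_0$ to $p_1$ moves probability $x(k+1)f/4$ from option $0$ to product $k+1$ and changes nothing else. The same choice probabilities therefore arise from a second description. Selective customers append product $k+1$ with probability $1/2$, and plain customers who find it open buy it with probability $(1+\varepsilon f)/2$. We analyze the data under this description.

Reveal each customer's kind and her closures outside $[k]$, as well as the list and choice of each selective customer. The informative customers are the plain ones who find product $k+1$ open. Within $[k]$, the closures that no selective customer inspected remain independent with mean $\eta$. Lemma 2 applies, where $a-a_j$ is the number of selective customers who inspected $j$.

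Here $q\le\eta(1-\eta)+\eta^2/a^2\le1/2$, so $q^m\le q/m\le\psi(m)$. Also, $m\psi(m)$ is nondecreasing. With $\psi=\psi(a)$, we obtain $\kappa(s,a_j)\le\psi\,a/a_j$ for all $s\le a_j$. For $b\ge1$, the conditional divergence is thus at most $2^a\psi^k\prod_j(a/a_j)$.

Let $\rho=a^{1/(a-1)}<2$. By the convexity of $t\mapsto-\log(1-t/a)$ on $[0,a-1]$, we have $a/a_j\le\rho^{a-a_j}$. Moreover, $\sum_j(a-a_j)=M_1+\dots+M_a$, where $M_t$ counts the products in $[k]$ inspected by customer $t$. The $M_t$ are independent and satisfy $\mathsf P(M_t>m)\le\eta^m$. Since $\eta\rho<1$, the mean of $\rho^{M_t}$ is bounded independently of $k$. Hence one window has
$$\chi^2\le C_1(a,\eta)\,\psi^k.$$
Take the least $k$ for which this is at most $1/(10n)$. Then $\psi^k$ is of order $1/n$, we have $k=O(\log n)$, and the two-point bound applies.

**Part (iii).** Since $a>\lambda\ge3$, the construction is available. Take $\theta=\eta-\eta/a$. As in (4), $\psi=v/(a^2(1+\theta)^2)$, and so $\eta\gamma(1)=\sqrt{v\psi}$. At $(k+1,[k])$, the two distribution functions differ by
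$$\frac{1-\eta}4\,(v\psi)^{k/2}.$$
Since $v>1$ and $\psi^k$ is of order $1/n$, this is at least $c\,n^{-1/2+c}$.

**Part (ii) for $a>\Lambda$.** Take $\theta=\eta$. Then $q=1/\Lambda$ and $\psi=1/(a\Lambda)$. Therefore $L(p_1,p_0)=(1-\eta)\Lambda^{-k}/8$, which is of order $n^{-\beta(\Lambda)}$.

**Part (ii) for $a\le\Lambda$.** We prove the bound $cT^{-1/2}$ even for unaggregated data, by Assouad's method. Let $M=\lceil5\sqrt T\rceil$ and $u\in\{0,1\}^M$. Half of the customers have the list $(M+1)$ or the empty list, with equal probability. The others draw $j$ uniformly from $[M]$. They have the list $(j,M+1)$ if $u_j=1$, and $(j)$ otherwise.

When product $M+1$ is open, options $0$ and $M+1$ each have probability at least $1/4$. Flipping $u_j$ changes only these two probabilities, each by at most $1/(2M)$. The divergence per transaction is thus at most $2/M^2<1/(10T)$.

The coefficient $\mathsf E[p(M+1,x)\phi_{\{j\}}]$ equals $u_j(1-\eta)\sqrt{\eta(1-\eta)}/(2M)$. Let $u$ be uniform and condition on its other coordinates. The two remaining laws of the data are within $1/3$ in total variation, so any estimate of this coefficient has mean squared error at least $c/M^2$. Summing over $j$ with Bessel's inequality gives $R_L\ge c/M$. ∎

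### Proof of Theorem 3

We need two lemmas. The first assertion of Lemma 3 is due to Frankl and Pach (1983). We include the proof because we also use the equality case.

**Lemma 3.** *Let $h$ be a nonzero real function on subsets of $[N]$ with $\sum_{A\supseteq S}h(A)=0$ whenever $|S|\le k$. Its support contains at least $2^{k+1}$ sets. If it contains exactly $2^{k+1}$, then $|h|$ is constant on the support.*

*Proof.* The case $k=0$ is immediate. For $k\ge1$, the support has at least two sets. Split it according to a product that belongs to some but not all of them. The restriction of $h$ to either part satisfies the hypothesis for $k-1$, so each part has at least $2^k$ sets.

In the equality case, every such split has two parts of size $2^k\ge2$, and $|h|$ is constant on each part. Fix one part, and split the whole support again by a product that separates two members of this part. Both new parts meet the fixed part, so all the constants agree. ∎

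Write $\tilde p(i,S)=\mathsf E[p(i,x)\phi_S]$. When $K=2^k$, the difference of two models can have exactly $2^{k+1}$ terms, so the support bound alone does not separate them. The next lemma closes this gap with the flow identity (2).

**Lemma 4.** *Let $p$ and $p'$ be RUMs with at most $K\le2^k$ rankings each. If $|\tilde p(i,S)-\tilde p'(i,S)|\le\tau$ for all $i$ and all $|S|\le k$, then $L(p,p')\le C_K\tau$.*

*Proof.* List the rankings of both models, padding with zero weights so that there are $2K$ in total. Let $\omega_\pi$ be the weight of $\pi$ in its own model. Define
$$h_i(A)=(w-w')(i,A)\,\eta^{|A|}.$$
This function is supported on the family $\mathcal A_i$ of sets that precede $i$ in the listed rankings and do not contain $0$. There are at most $2K$ such sets.

For $i\notin S$, (1) and (7) give
$$\tilde p(i,S)-\tilde p'(i,S)=\mathsf E[x(i)]\,r^{|S|/2}\sum_{A\supseteq S}h_i(A).$$
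For $i\in S$, the sum on the right vanishes. Thus $|\sum_{A\supseteq S}h_i(A)|\le2\tau$ for all $|S|\le k$.

These sums are obtained from $h_i$ by a zero-one matrix with at most $2K$ columns. After repeated rows are deleted, there are finitely many such matrices for each $K$. Hence $h_i$ lies within $d=C'_K\tau$, in the maximum norm, of a function on $\mathcal A_i$ for which all these sums vanish.

Call $i$ *small* if $|h_i(A)|\le d$ for all $A$. If $i$ is not small, the approximating function is nonzero, and Lemma 3 gives two conclusions.

(a) All $2K$ rankings place $i$ no lower than $0$, and their predecessor sets $A_\pi(i)$ are distinct. In particular, $|h_i(A_\pi(i))|=\omega_\pi\eta^{|A_\pi(i)|}$.

(b) Any two of these $2K$ numbers differ by at most $2d$.

Let $H=\max_{i,A}|h_i(A)|$, attained at $(i,A)$. We claim that $H\le4Kd$. We may assume $H>4d$. Then $i$ is not small, and exactly one ranking $\pi$ has $A_\pi(i)=A$. It satisfies $\omega_\pi\eta^{|A|}=H$.

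Consider any other ranking $\pi'$ that begins with the set $A$. By (a), it reaches $i$ strictly later than $\pi$ does. By (b),
$$\omega_{\pi'}\eta^{|A|}\ge\frac{H-2d}{\eta}>H.$$
The option that follows $A$ in $\pi'$ must be small, since otherwise (a) would contradict the maximality of $H$.

Similarly, if $A\neq\emptyset$, every ranking $\pi'$ that begins with $A$, including $\pi$, satisfies $\omega_{\pi'}\eta^{|A|-1}>H$. The last product of $A$ in that ranking is therefore small.

Subtract the identities (2) for the two models and multiply by $\eta^{|A|}$:
$$\sum_{i'\notin A}h_{i'}(A)=\eta\sum_{j\in A}h_j(A\setminus\{j\}).$$
This also holds for $A=\emptyset$. Each side has at most $2K$ nonzero terms, and all terms other than $h_i(A)$ have absolute value at most $d$. The claim follows.

For each $m$, at most $2K$ pairs $(i,A)$ with $|A|=m$ have $w\ne w'$, and for these $|w-w'|\le\min(1,H\eta^{-m})$. By (1) and the triangle inequality,
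$$\sqrt{L(p,p')}\le2K\sum_{m\ge0}\min(\eta^{m/2},H\eta^{-m/2})\le\frac{4K\sqrt H}{1-\sqrt\eta}\le14K\sqrt H.\qquad∎$$

**Part (i).** Let $k=\lceil\log_2K\rceil\ge1$. Pair the windows, and let $B_i'$ denote the bookings in the second window of a pair. The statistic $B_i/a$ is unbiased for $\tilde p(i,\emptyset)$ and has variance at most $1/a$. For $1\le|S|\le k$, Lemma 1 shows that
$$a^{|S|/2-1}(B_i-B_i')Z_S$$
is unbiased for $\tilde p(i,S)$, because $B_i'$ is independent of the centered variable $Z_S$.

Expanding fourth moments of independent sums gives $\mathsf E(B_i-B_i')^4\le3a^2$ and $\mathsf EZ_S^4\le(3+r)^k$. By Cauchy–Schwarz, each statistic has variance at most $Ca^{k-1}$.

Apply the median of means at level $\delta/(N+1)^{k+1}$. If there are too few windows to do so, the claimed bound exceeds $2$ for a suitable $C$ and holds trivially. Otherwise, with probability at least $1-\delta$, all the estimates have error at most
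$$\tau=C\sqrt{\frac{a^{k-1}\log(2N/\delta)}{n}}=C\sqrt{\frac{a^k\log(2N/\delta)}{T}}.$$
Let $\hat p$ be a RUM with at most $K$ rankings whose coefficients are closest to the estimates in the maximum norm. Its coefficients of degree at most $k$ are within $2\tau$ of those of $p$. Lemma 4 proves (i).

**Part (ii).** Let $k=\lfloor\log_2K\rfloor$, and take $f$ from (8) with $\theta=\eta$. For $\varepsilon=\pm1$, the model $p_\varepsilon$ has one type of weight $|f_A|$ for each $A\subseteq[k]$. This type lists $A$ in increasing order and appends product $k+1$ exactly when $\varepsilon f_A>0$. Example 1 is the case $k=2$. Each model has $2^k\le K$ rankings, and
$$L(p_1,p_{-1})=2(1-\eta)\Lambda^{-k}.$$

Call a customer informative if her whole set $A$ is closed and product $k+1$ is open. Reveal who is informative, the full transactions of all other customers, and all closures outside $[k]$. The law of this information does not depend on $\varepsilon$.

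We have $\sum_A|f_A|y_A=\prod_{j\le k}\frac{y(j)+\eta}{1+\eta}$. By Bayes' rule, the closures in $[k]$ of an informative customer are independent with mean $(1+\eta)/2$. Given these closures, her sign has mean
$$\varepsilon\prod_{j\le k}\frac{y(j)-\eta}{y(j)+\eta}.$$
Lemma 2 thus applies with $a_j=b$ and $\gamma(z)=(z-\eta)/(z+\eta)$. A direct calculation gives $\mu=0$ and $q=(1-\eta)/(1+\eta)<1$. For $b\ge1$,
$$\chi^2(P_{\pm1}\|P_0)=\sum_{s=1}^b\binom bs^{1-k}q^{sk}\le\frac{b^{1-k}}{1-q}+q^b\le Cb^{1-k}.$$

The number $b$ is binomial with $a$ trials and a positive success probability that depends only on $k$ and $\eta$. It is at least half its mean except with probability $e^{-ca}$. The expected divergence is therefore at most $Ca^{1-k}$. This is at most $1/(10n)$ when $T=an\le c\,a^k$, and the two-point bound proves (ii). ∎
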